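# Multi-depot routing with split deliveries: A tree model and an exact algorithm with base two

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the multi-depot split-delivery vehicle routing problem (MDSDVRP) with $n$ customers, identical vehicles and costs satisfying the triangle inequality can be solved exactly and deterministically in time $2^{n+O(\sqrt n\log n)}$ times a polynomial in the input length. The number of depots is arbitrary, costs may be asymmetric, and all numbers are encoded in binary. To our knowledge, no bound of the form $2^{O(n)}$ was known for such inputs, even with one depot. The main tool is an ordering theorem for weighted trees, by which the signs of all subtree sums can be read from a few leading bits of the prefix sums. Capacities can therefore be enforced exactly without storing loads.

The method also gives the exponential factor $2^{n+o(n)}$ for two variants. One is split-delivery location-routing with capacitated depots, $O(n)$ routes and $o(n/\log n)$ vehicle classes, each based at one depot. The other is unsplit routing with polynomially many heterogeneous vehicles, for which the best previous bound we know is $2.70172^n$.

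**Keywords:** vehicle routing, multi-depot, split-delivery, exact exponential algorithms, dynamic programming

## 1 Introduction

Allowing several vehicles to share a customer's demand can halve the routing cost (Dror and Trudeau, 1990; Archetti et al., 2006). It also makes exact optimization much harder in practice, because delivery quantities link the routes to each other. Gulczynski et al. (2011) combined split deliveries with multiple depots, and Gouveia et al. (2021) gave the first exact algorithm for the resulting problem. Like the method of Archetti et al. (2014) for one depot, it applies branch-and-cut to a relaxation and tests candidate solutions afterwards. Gouveia et al. close by asking for stronger exact algorithms. We study the worst-case side of this question: how much harder does splitting make routing?

For the traveling salesman problem (TSP), the dynamic program of Bellman (1962) and Held and Karp (1962) has exponential factor $2^n$. Mai (2026) recently obtained the same factor for unsplit capacitated routing with identical vehicles and binary-encoded data, and the factor $2.70172^n$ for heterogeneous fleets. For the TSP itself, Wu et al. (2026) report a randomized subexponential algorithm that assumes the counting algorithm behind a recently announced refutation of the Exponential Time Hypothesis. They also cite a concurrent result of Jabal Ameli, Mohrin, Nederlof and Wang. These TSP results concern one uncapacitated tour, and we do not use them.

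Algorithms for unsplit routing rely on the routes partitioning the customers. With split deliveries this fails, and the customers of a route no longer determine its load. The dynamic program of Lee et al. (2006) therefore records residual demands in its states. Alternatively, each customer can be replaced without loss by several unsplittable ones (Jones et al., 2025), but their number grows with the demands. Enumerating acyclic solutions takes time $n^{O(n)}$. We know of no better earlier bound whose exponential part depends on $n$ alone.

An instance of the MDSDVRP consists of a set $C$ of $n\ge2$ customers with positive integer demands $q_i$, a set $D$ of depots, and $K$ vehicles of positive integer capacity $Q$. Demands may exceed $Q$. A nonnegative integer cost $c_{uv}$ is given for each ordered pair of distinct nodes that are not both depots. The costs satisfy the triangle inequality but need not be symmetric. A *route* leaves a depot, visits one or more distinct customers, delivers at most $Q$ units in total, and returns to the same depot. We seek at most $K$ routes of minimum total cost that meet all demands.

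### 1.1 Scientific contribution and outline

We prove that splitting leaves the base of Mai's bound unchanged. The contributions are the following, where $O^*$ hides a polynomial in the input length.

- An exact model of the MDSDVRP by trees with $O(n)$ nodes. Depot consistency is built into the model, and the capacities become sign conditions on subtree sums (Theorem 1).
- An ordering theorem that allows these conditions to be verified exactly from rounded prefix sums (Theorem 2).
- A deterministic algorithm for the MDSDVRP with running time $O^*(2^{n+O(\sqrt n\log n)})$ (Theorem 4). This is the main result.
- Running time $O^*(2^{n+o(n)})$ for split-delivery location-routing with depot capacities, $O(n)$ routes and $o(n/\log n)$ depot-specific vehicle classes (Theorem 5).
- An improvement from $O^*(2.70172^n)$ to $O^*(2^{n+o(n)})$ for unsplit routing with polynomially many heterogeneous vehicles (Theorem 6).

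The algorithm builds on two earlier ideas. Cutting an optimal tree into small pieces at guessed nodes is known from Steiner tree algorithms (Fuchs et al., 2007). Ordering routes by unused capacity and keeping only the leading bits of the accumulated slack is due to Mai (2026), the closest earlier work. That argument treats constraints on disjoint customer sets, which corresponds to Theorem 2 for a star. Split deliveries produce nested constraints in both directions and require the theorem for arbitrary trees.

The rest of this section gives solution properties and notation. Section 2 introduces the model and two variants, and Section 3 treats the capacity constraints. Section 4 presents the algorithm, and Section 5 concludes. All proofs are in the appendix.

### 1.2 Solution properties

The *incidence graph* of a solution has a node for each route and each customer, and an edge for each visit. A route is *full* if its load equals its capacity. A solution is *normal* if every visit delivers a positive quantity, the incidence graph is a forest, and each component contains at most one route that is not full.

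Acyclicity goes back to Dror and Trudeau (1990) and is Property 5 of Gouveia et al. (2021). The version below is the usual vertex structure of a transportation polytope.

**Property 1.** *Every feasible instance has a normal optimal solution. This remains true if the vehicles have individual depots, capacities and costs, provided each vehicle's costs satisfy the triangle inequality.*

**Property 2.** *In a normal solution of the MDSDVRP, customer $i$ receives at least $y_i=\max\{0,\lceil q_i/Q\rceil-n\}$ full single-customer routes. If all demands are at most $nQ$, a normal solution has at most $n^2$ routes.*

An instance is feasible exactly if $KQ\ge\sum_i q_i$. In that case we fix $y_i$ full single-customer routes to each customer $i$ from a cheapest depot, and reduce $q_i$ and $K$ accordingly. By the two properties, we may then assume

$$0<q_i\le nQ\quad\forall i\in C,\qquad K\le n^2. \tag{1}$$

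### 1.3 Notation

We write $q(S)=\sum_{i\in S}q_i$, and $[\,\cdot\,]$ is the indicator of a statement. For customers $u$ and $w$, possibly equal, let

$$\hat c_{uw}=\min_{d\in D}\,(c_{ud}+c_{dw}).$$

The *subtree* of a node in a rooted tree consists of the node and all its descendants. The *width* of an interval is the difference of its endpoints. Sums and multiples of intervals are taken elementwise.

## 2 Basic model and problem variants

We first define a generic model that covers all problems in this paper. A *tree model* on the customers $C$ consists of the following data.

- There are $p$ vehicle classes, with capacities $\mathbf Q\in\mathbb N_0^p$ and limits $\mathbf K\in\mathbb N_0^p$.
- There is a set of *types*, one of which is the *goal*. Type $\tau$ has an integer threshold $\theta_\tau$ and a half-line $\Lambda_\tau$, which is either $[0,\infty)$ or $(-\infty,0]$.
- There are $M$ *rules* $\tau\leftarrow(\tau_1,\dots,\tau_r)$ with $r\in\{0,1,2\}$. Each rule has a nonnegative integer cost and a usage vector in $\mathbb N_0^p$, and may *introduce* one customer. Every type is the left-hand side of some rule.

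A *tree* of the model is an ordered rooted tree whose nodes are labeled by rules. A node with rule $\tau\leftarrow(\tau_1,\dots,\tau_r)$ has type $\tau$, and its children have types $\tau_1,\dots,\tau_r$. For a node $x$ of type $\tau(x)$, let $S_x$ be the set of customers introduced in its subtree and $\mathbf k_x$ the total usage there. The *balance* of $x$ is

$$b(x)=q(S_x)-\mathbf Q\cdot\mathbf k_x-\theta_{\tau(x)}. \tag{2}$$

A tree is *valid* if its root has the goal type, every customer is introduced exactly once, the total usage is at most $\mathbf K$, and

$$b(x)\in\Lambda_{\tau(x)}\qquad\text{for every node }x. \tag{3}$$

Its cost is the sum of the rule costs over its nodes.

For the MDSDVRP we take $p=1$, $\mathbf Q=Q$, $\mathbf K=K$, and set all thresholds to zero. The types are as follows.

- $A_v$ is customer $v$ together with routes already attached to it. The balance is the residual demand of $v$ and must be nonnegative.
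- $P^\alpha_{vu}$ is a part of a route that leads from $v$ to $u$ and passes the depot $\alpha\in\{0,1\}$ times. We require $u\ne v$ if $\alpha=1$. The balance is the quantity delivered after leaving $v$ and must be nonnegative.
- $R_v$ is a complete route through $v$. The balance is minus the capacity left for $v$ and must be nonpositive.
- $Z$, the goal, is a union of components of the incidence graph. The balance must be nonpositive.

The $O(n^3)$ rules are listed below. Only rule (a) introduces a customer, namely $v$. In (d) and (e) we require $w\notin\{u,v\}$.

| | rule | usage | cost |
|---|---|---|---|
| (a) | $A_v\leftarrow()$, for $j=0,\dots,n$ | $j$ | $j\,\hat c_{vv}$ |
| (b) | $A_v\leftarrow(A_v,R_v)$ | 0 | 0 |
| (c) | $P^0_{vv}\leftarrow()$ | 0 | 0 |
| (d) | $P^\alpha_{vw}\leftarrow(P^\alpha_{vu},A_w)$ | 0 | $c_{uw}$ |
| (e) | $P^1_{vw}\leftarrow(P^0_{vu},A_w)$ | 0 | $\hat c_{uw}$ |
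| (f) | $R_v\leftarrow(P^1_{vu})$ | 1 | $c_{uv}$ |
| (g) | $R_v\leftarrow(P^0_{vu})$ | 1 | $\hat c_{uv}$ |
| (h) | $Z\leftarrow(A_v,R_v)$ | 0 | 0 |
| (i) | $Z\leftarrow(Z,Z)$ | 0 | 0 |

A route is thus a cyclic sequence of customers in which exactly one step passes through a depot, so it ends where it starts.

For example, let $Q=3$ and $q_1=q_2=q_3=2$, with one route through customers 1 and 2 and another through 2 and 3. The second route is an $R_2$-node of balance $2-3=-1$. Attaching it by (b) leaves customer 2 a residual demand of 1. The first route is then an $R_1$-node of balance $1-3=-2$, and rule (h) completes the tree with balance 0.

**Theorem 1.** *Consider an MDSDVRP instance satisfying (1). Every valid tree can be converted in polynomial time into a feasible solution of the same cost. For every normal solution there is a valid tree with at most $5n$ nodes and no larger cost.*

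### 2.1 Problem variants

In *split-delivery location-routing*, there are $p$ vehicle classes. Class $h$ has a home depot, a capacity $Q_h$, a number $K_h$ of available vehicles and a nonnegative fixed cost per vehicle used. It also has its own nonnegative travel costs, which satisfy the triangle inequality on $C$ together with its home depot. Depot $d$ has a nonnegative opening cost and can ship at most $W_d$ units. At most $K$ routes may be used in total. This problem contains the location-routing variant described by Gouveia et al. (2021, Section 2.1) and the depot-specific fleet limits of Zhao et al. (2026).

In *unsplit heterogeneous routing*, $K$ vehicles are listed explicitly. Each has its own capacity, start node, end node and nonnegative travel costs, which may violate the triangle inequality. Each vehicle performs at most one route, idle vehicles cost nothing, and every customer is visited exactly once.

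All data in both variants are binary-encoded integers.

## 3 Capacity constraints

Evaluating the rules bottom-up joins pairs of disjoint customer sets, which leads to the factor $3^n$. To reach base two, we cut a tree into small fragments and add them one at a time to a single growing customer set.

The difficulty lies in constraints (3). The exact balances between fragments have too many possible values to be guessed. Rounding demands is not safe either, because a constraint may hold with equality or fail by one unit. This section shows that a few bits per fragment suffice if the cuts and their order are chosen well.

### 3.1 Fragments

Mark some nodes of a tree, including the root, and delete the edge from each other marked node to its parent. The resulting components are the *fragments*. The marked node in a fragment is its *top*. The marked nodes whose parents lie in the fragment are its *holes*.

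**Lemma 1.** *Consider a valid tree with at most $N$ nodes and let $t=\lceil\sqrt N\rceil$. One can mark at most $8(t+1)$ nodes so that every fragment has fewer than $2t$ nodes and satisfies one of the following conditions.*

1. *It has no hole.*
2. *It consists of a single node.*
3. *It has top $x$ and exactly one hole $x'$, and each of its nodes $z$ on the path from $x$ to $x'$ satisfies $|b(z)|\ge\min\{|b(x)|,|b(x')|\}$.*

By the third condition, it will be enough to know each marked balance up to an error no larger than its own absolute value.

### 3.2 Ordering the fragments

Let $H$ be a rooted tree whose nodes are numbered $1,\dots,m$ and have real weights $w_1,\dots,w_m$. In our application its nodes are the fragments. Let $H_i$ be the subtree of $i$, and put

$$\beta_i=\sum_{j\in H_i}w_j,\qquad s_j=w_1+\dots+w_j,\qquad a_{ij}=[j\in H_i]-[j+1\in H_i].$$

Here $m+1$ belongs to no subtree. Summation by parts gives, for every numbering,

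$$\beta_i=\sum_{j=1}^m a_{ij}s_j. \tag{4}$$

A dynamic program over customer sets knows the current prefix sum $s_j$ exactly, but forgets the earlier ones. If a small $\beta_i$ arises in (4) by cancellation of large prefix sums, their leading bits do not determine its sign. The next theorem shows that one numbering avoids such cancellation for all subtrees at once.

**Theorem 2.** *The nodes of every weighted rooted tree with $m$ nodes can be numbered so that, for all $i$ and $j$,*

$$a_{ij}\ne0\quad\Longrightarrow\quad|s_j|\le m\,|\beta_i|.$$

### 3.3 Rounding the prefix sums

Let $\lambda=1+\lceil2\log_2m\rceil$. Put two integers in the same *cell* if they have the same sign and their absolute values have the same bit length and the same $\lambda$ leading bits. Integers with at most $\lambda$ bits, including zero, form singleton cells. We regard cells as intervals. The integers with at most $B$ bits form $O(m^2B)$ cells.

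Given cells $I_1,\dots,I_m$, define the intervals

$$J_i=\sum_{j=1}^m a_{ij}I_j. \tag{5}$$

**Lemma 2.** *Let the weights be integers and let $s_j\in I_j$ for all $j$. Then $\beta_i\in J_i$ for all $i$. If the numbering is as in Theorem 2, then $J_i$ has width at most $|\beta_i|$.*

In particular, a subtree sum equal to zero is recovered exactly.

## 4 Algorithm

The input is a tree model and a size bound $N$. Put $t=\lceil\sqrt N\rceil$ and

$$\Delta=n+M+N+p+\|\mathbf K\|_1.$$

The algorithm shortens the numbers, enumerates short descriptions of trees called plans, and solves one shortest-path problem for each plan.

### 4.1 Preprocessing

We use the following theorem of Frank and Tardos (1987). Given $u\in\mathbb Q^g$ and a positive integer $G$, one can compute in polynomial time a vector $\bar u\in\mathbb Z^g$ with $\|\bar u\|_\infty\le2^{4g^3}G^{g(g+2)}$ such that $u\cdot z$ and $\bar u\cdot z$ have the same sign for all $z\in\mathbb Z^g$ with $\|z\|_1\le G-1$.

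We apply it to $u=(q,\mathbf Q,\theta)$, which has dimension at most $\Delta$, with $G=\Delta+1$. In a tree that introduces each customer once and uses at most $\mathbf K$, every balance (2) has the form $u\cdot z$ with $\|z\|_1\le\Delta$. The set of valid trees is therefore unchanged, and we may assume that these data have $O(\Delta^3)$ bits. Costs are not modified. Delivery quantities are recovered at the end from the original data.

### 4.2 Plans and feasibility tests

Give a node $z$ with rule $\tau\leftarrow(\tau_1,\dots,\tau_r)$ and usage $\mathbf k$ the weight

$$\omega(z)=q_z-\mathbf Q\cdot\mathbf k-\theta_\tau+\theta_{\tau_1}+\dots+\theta_{\tau_r},$$

where $q_z$ is the demand of the customer introduced at $z$, or zero if there is none. The thresholds telescope, so $b(x)$ is the total weight of the subtree of $x$.

A *plan* consists of:

- a number $m\le8(t+1)$ and an ordered rooted tree $H$ on $\{1,\dots,m\}$ with at most two children per node;
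- a type $\sigma_i$ for each node $i$ of $H$, with the goal type at the root;
- cells $I_1,\dots,I_m$ of integers with at most $B$ bits.

Here $B=O(\Delta^3)$ is large enough to represent $m$ times any balance of a valid tree. A plan determines the intervals $J_i$ through (5).

A *candidate fragment* $F$ is a tree of the model with fewer than $2t$ nodes, except that up to two child positions are left open as holes. It introduces no customer twice. Let $S_F$, $\mathbf k_F$ and $\omega(F)$ be its customer set, usage and weight. For $z\in F$, let $\omega_F(z)$ be the weight of the subtree of $z$ within $F$.

We say that $F$ *fits* position $i$ of a plan if two requirements hold. First, its top has type $\sigma_i$, and its holes correspond in number, order and type to the children of $i$. Second, every node $z\in F$ passes at least one of the following tests.

- **(T1)** No hole lies below $z$, and $\omega_F(z)\in\Lambda_{\tau(z)}$.
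- **(T2)** All holes lie below $z$, and $J_i-\omega(F)+\omega_F(z)\subseteq\Lambda_{\tau(z)}$.
- **(T3)** Position $i$ has exactly one child $i'$, the hole lies below $z$, and $J_{i'}+\omega_F(z)\subseteq\Lambda_{\tau(z)}$.

These tests depend only on $F$ and the plan.

### 4.3 Shortest-path computation

For a given plan, put

$$\Theta_j=\sum_{i\le j}\Big(\theta_{\sigma_i}-\sum_{i'\text{ child of }i}\theta_{\sigma_{i'}}\Big).$$

We build an acyclic network with source $(0,\emptyset,\mathbf 0)$. Its other states are the triples $(j,S,\mathbf k)$ with $1\le j\le m$, $S\subseteq C$ and $\mathbf 0\le\mathbf k\le\mathbf K$ that satisfy

$$q(S)-\mathbf Q\cdot\mathbf k-\Theta_j\in I_j. \tag{6}$$

For each $F$ that fits position $j$ and has $S_F\cap S=\emptyset$, there is an arc from $(j-1,S,\mathbf k)$ to $(j,S\cup S_F,\mathbf k+\mathbf k_F)$, provided both are states. Its length is the cost of $F$.

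A path from the source to a state $(m,C,\mathbf k)$ is *complete*. The algorithm finds a shortest complete path over all plans and joins its fragments as prescribed by $H$.

**Theorem 3.** *The algorithm is deterministic and uses time $O^*(2^n\Delta^{O(p+\sqrt N)})$ and space $O^*(2^n\Delta^{O(p)})$. Any tree it returns is valid. If a valid tree with at most $N$ nodes exists, the algorithm returns a tree that costs no more than any such tree.*

### 4.4 Results for the routing problems

Theorems 1 and 3 give the main result.

**Theorem 4.** *The MDSDVRP with $n$ customers, any number of depots, identical vehicles, binary-encoded data and possibly asymmetric costs satisfying the triangle inequality can be solved deterministically in time $O^*(2^{n+O(\sqrt n\log n)})$ and space $O^*(2^n)$.*

Different rules give the following bounds for the variants of Section 2.1.

**Theorem 5.** *Split-delivery location-routing with $p$ vehicle classes and at most $K$ routes can be solved deterministically in time*

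$$O^*\big(2^n(n+K+p)^{O(p+\sqrt{n+K})}\big).$$

*This is $O^*(2^{n+o(n)})$ if $K=O(n)$ and $p=o(n/\log n)$.*

**Theorem 6.** *Unsplit heterogeneous routing with $K$ vehicles can be solved deterministically in time $O^*(2^n(n+K)^{O(\sqrt n)})$. This is $O^*(2^{n+O(\sqrt n\log n)})$ if $K$ is polynomial in $n$.*

## 5 Conclusions

Split deliveries and multiple depots add only a subexponential factor to the base-two bound for capacitated routing. The acyclic structure of optimal solutions is enough to eliminate all delivery quantities from the dynamic program. The results are worst-case bounds, and we make no claim that the algorithm competes with branch-and-cut in practice.

Two questions remain open. The first is whether the factor $2^{O(\sqrt n\log n)}$ can be made polynomial. The second is whether the base can be lowered. For the asymmetric TSP, base two is optimal among circuits that only add costs and take minima (Jerrum and Snir, 1982), and our algorithm uses the costs only in this way. We do not know whether the recent subexponential methods for the TSP extend to split deliveries with binary-encoded demands.

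## References

C. Archetti, N. Bianchessi, and M. G. Speranza. Branch-and-cut algorithms for the split delivery vehicle routing problem. *European Journal of Operational Research*, 238(3):685–698, 2014.

C. Archetti, M. W. P. Savelsbergh, and M. G. Speranza. Worst-case analysis for split delivery vehicle routing problems. *Transportation Science*, 40(2):226–234, 2006.

R. Bellman. Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM*, 9(1):61–63, 1962.

M. Dror and P. Trudeau. Split delivery routing. *Naval Research Logistics*, 37(3):383–402, 1990.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, and X. Wang. Dynamic programming for minimum Steiner trees. *Theory of Computing Systems*, 41(3):493–500, 2007.

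L. Gouveia, M. Leitner, and M. Ruthmair. Multi-depot routing with split deliveries: Models and a branch-and-cut algorithm. Preprint, 2021. Published in *Transportation Science*, doi:10.1287/trsc.2022.1179.

D. Gulczynski, B. Golden, and E. Wasil. The multi-depot split delivery vehicle routing problem: An integer programming-based heuristic, new test problems, and computational results. *Computers & Industrial Engineering*, 61(3):794–804, 2011.

M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10(1):196–210, 1962.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

B. Jones, J. Yu, and J. G. Carlsson. A lossless a priori splitting rule for split-delivery routing problems. arXiv:2505.09618, 2025.

C.-G. Lee, M. A. Epelman, C. C. White III, and Y. A. Bozer. A shortest path approach to the multiple-vehicle routing problem with split pick-ups. *Transportation Research Part B*, 40(4):265–284, 2006.

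T. Mai. Exact capacitated vehicle routing in base-two exponential time. arXiv:2611.40742, 2026.

T. Y. Wu, D. Reichman, and N. Itty. A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550, 2026.

J. Zhao, Y. Su, and M. Xiao. Improved approximation algorithms for the multiple-depot split delivery vehicle routing problem. arXiv:2601.01841, 2026.

## Appendix A: Proofs

### A.1 Proofs of Section 1.2 (solution properties)

*Proof of Property 1.* Choose an optimal solution with the fewest visits and fix its routes. Let $Q_r$ be the capacity of route $r$. Its deliveries $\delta_{ri}\ge0$ to visited customers $i$ and its unused capacity $\delta_{r0}\ge0$ satisfy

$$\delta_{r0}+\sum_{i\in r}\delta_{ri}=Q_r\quad\forall r,\qquad\sum_{r\ni i}\delta_{ri}=q_i\quad\forall i\in C.$$

Take a vertex of this polytope. If some visit had $\delta_{ri}=0$, we could skip it, deleting the route if it becomes empty. This would not increase the cost, contrary to the choice of the solution. So all deliveries are positive.

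Extend the incidence graph by a node $0$ adjacent to every route that is not full. The edges of this bipartite graph are the positive variables. On a cycle we could alternately add and subtract a small $\varepsilon$ of either sign and remain in the polytope, which is impossible at a vertex. Hence the extended graph is a forest. Two non-full routes in one component of the incidence graph would close a cycle through $0$. □

*Proof of Property 2.* At least $\lceil q_i/Q\rceil$ routes visit $i$. By acyclicity, no two of them share a second customer, so at most $n-1$ of them visit another customer. At most one of them is not full. This proves the first claim.

A component with customer set $S$ and $k$ routes satisfies $(k-1)Q<q(S)\le n|S|Q$, so $k\le n|S|$. Summing over the components proves the second claim. □

### A.2 Proof of Section 2 (basic model)

*Proof of Theorem 1.*

**From a tree to a solution.** Consider a valid tree. Following first children from any $A_v$-node leads through rules (b) to the unique leaf that introduces $v$. So the $A_v$-nodes form one chain. Let $x_v$ be its highest node. The parent of $x_v$ has rule (d), (e) or (h).

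Below each $R_v$-node $r$ there is a chain of $P$-nodes that starts with rule (c) and has nodes $x_{w_1},\dots,x_{w_\ell}$ as second children, where $\ell\ge0$. The customers $w_1,\dots,w_\ell$ are distinct. They differ from $v$, which is introduced in the subtree of the sibling of $r$.

The rules charge exactly one step of the cyclic sequence $v,w_1,\dots,w_\ell,v$ with $\hat c$, and all other steps with $c$. Inserting a minimizing depot at that step gives a route with the charged cost. Let it deliver $b(x_{w_l})\ge0$ to each $w_l$. These quantities sum to $Q+b(r)$. The delivery to $v$ depends on the parent $z$ of $r$.

- If $z$ has rule (b), deliver $-b(r)\ge0$. The load is then $Q$.
- If $z$ has rule (h), deliver $b(x_v)\ge0$. The load is then $Q+b(z)\le Q$.

For each leaf (a), add $j$ full single-customer routes of cost $\hat c_{vv}$ each.

Along the chain of $v$, the balance equals $q_v$ minus the deliveries to $v$ by the routes attached so far. The remainder $b(x_v)$ is delivered by the route associated with the parent of $x_v$. So every demand is met. The number of routes equals the total usage, which is at most $K$.

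**From a normal solution to a tree.** In each component, choose a route $r^*$ such that all other routes are full, and choose a customer $v^*$ on $r^*$. Root the component at $v^*$. Let $\rho_v$ be the quantity that customer $v$ receives from its parent route, or from $r^*$ if $v=v^*$. Working upwards, we construct for each $v$ an $A_v$-node of balance $\rho_v$.

Let $j$ be the number of single-customer child routes of $v$ other than $r^*$. They are full, so $j\le n$ by (1). Represent them by one leaf (a).

For every other child route $r$ of $v$, list its remaining customers $w_1,\dots,w_\ell$ in cyclic order after $v$. Their $A$-nodes have already been constructed. Combine them into an $R_v$-node by rules (c)–(g), using $\hat c$ for the step that passes the depot. This charges at most the cost of $r$. The $P$-nodes have the nonnegative balances $\rho_{w_1}+\dots+\rho_{w_l}$. The $R_v$-node has balance $\sum_l\rho_{w_l}-Q\le0$, which equals $-\delta_{rv}$ if $r$ is full.

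Attach these $R_v$-nodes, except that of $r^*$, by rule (b). Each resulting $A_v$-balance, like that of the leaf, is the part of $q_v$ not delivered by the attached routes. It is therefore nonnegative, and the last one equals $\rho_v$.

Finish each component by applying rule (h) to $v^*$ and $r^*$. The balance is the load of $r^*$ minus $Q$, which is nonpositive. Joining the components by rule (i) gives a valid tree.

It remains to count nodes. Assign to each $R$-node the customer $v^*$ if it represents $r^*$, and a child of its route otherwise. This assignment is injective, so there are at most $n$ $R$-nodes. Each accounts for one node (c) and one node (b) or (h). With $\gamma$ components, there are also $n$ nodes (a), $n-\gamma$ nodes (d) or (e), and $\gamma-1$ nodes (i). The total is less than $5n$. □

### A.3 Proofs of Section 3 (capacity constraints)

*Proof of Lemma 1.* We mark nodes in three stages.

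First, process the nodes bottom-up, and mark a node if the fragment it would head has at least $t$ nodes. Mark the root as well. Each unmarked child contributes at most $t-1$ nodes, so every fragment has at most $2t-1$ nodes. The number of marks is $m_1\le N/t+1\le t+1$.

Second, call a node a *fork* if it has two children whose subtrees both contain a first-stage mark. The paths from the root to the first-stage marks form a tree with at most $m_1$ leaves, and the forks are its nodes with two children. So there are fewer than $m_1$ forks. Mark every fork and its two children. There are now at most $4m_1$ marks, and each marked node has a first-stage mark in its subtree.

Suppose a fragment now has two distinct holes. Neither is an ancestor of the other, so their lowest common ancestor is a fork that lies in the fragment. This fork and both its children are marked. Hence the fragment consists of the fork alone.

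Third, in each fragment with exactly one hole, mark a node $z^*$ that minimizes $|b|$ on the path from the top to the parent of the hole. If $z^*$ is the top, condition 3 already holds. Otherwise the fragment splits into two fragments with one hole each. Node $z^*$ is the hole of the upper one and the top of the lower one, so both satisfy condition 3. The number of marks at most doubles. □

*Proof of Theorem 2.* Add a node $*$ as the parent of the root. For each original node $i$, let $e_i$ be the edge to its parent $\pi(i)$.

Delete the edges $e_i$ one at a time in order of nondecreasing $|\beta_i|$, and maintain an ordered list of the current components. When $e_i$ is deleted, replace the component containing it by two consecutive entries: first the part containing $i$, then the part containing $\pi(i)$. The component containing $*$ always stays last. In the end the list consists of single nodes, and we number them in list order, so that $*$ receives the number $m+1$. At every stage, each component consists of consecutively numbered nodes.

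Fix $i$ and consider the components just after the deletion of $e_i$. The subtree $H_i$ is a union of these components. If $a_{ij}\ne0$, exactly one of $j$ and $j+1$ lies in $H_i$, so they lie in different components. Hence $X=\{1,\dots,j\}$ is also a union of components.

Each weight $w_l$ equals $\beta_l$ minus the sum of $\beta$ over the children of $l$. Since $*\notin X$, this gives

$$s_j=\sum_{l\in X}w_l=\sum_{l=1}^m\big([l\in X]-[\pi(l)\in X]\big)\,\beta_l.$$

A coefficient on the right is nonzero only if $e_l$ has exactly one end in $X$. Such an edge has already been deleted, so $|\beta_l|\le|\beta_i|$. Therefore $|s_j|\le m|\beta_i|$. □

*Proof of Lemma 2.* The first claim follows from (4). If $|s|$ has $\ell>\lambda$ bits, the cell of $s$ has width less than

$$2^{\ell-\lambda}\le2^{1-\lambda}|s|\le|s|/m^2.$$

Otherwise it has width zero. Since $|a_{ij}|\le1$, Theorem 2 bounds the width of $J_i$ by

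$$\sum_{j:\,a_{ij}\ne0}\frac{|s_j|}{m^2}\le m\cdot\frac{m|\beta_i|}{m^2}=|\beta_i|.\qquad\square$$

### A.4 Proofs of Section 4 (algorithm)

*Proof of Theorem 3.* Suppose that fragments $F_1,\dots,F_m$ with disjoint customer sets have the top and hole types prescribed by a plan, and join them according to $H$. Give node $i$ of $H$ the weight $w_i=\omega(F_i)$. Then $\beta_i$ is the balance of the top of $F_i$. If $S$ and $\mathbf k$ are the customers and usage of $F_1,\dots,F_j$, the left-hand side of (6) equals $s_j$.

For $z\in F_i$, the balance $b(z)$ is $\omega_F(z)$, with $F=F_i$, plus the balances of the holes below $z$. In the situations of tests (T1), (T2) and (T3), respectively, we therefore have

$$b(z)=\omega_{F}(z),\qquad b(z)=\beta_i-\omega(F)+\omega_{F}(z),\qquad b(z)=\beta_{i'}+\omega_{F}(z). \tag{7}$$

**Every complete path gives a valid tree.** The joined tree has the goal type, introduces each customer once and uses at most $\mathbf K$. Its cost is the length of the path. By (6), $s_j\in I_j$ for all $j$, so Lemma 2 gives $\beta_i\in J_i$ for all $i$. Every node $z$ passes one of the tests. By (7), the value or interval in that test contains $b(z)$. Hence (3) holds.

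**Every valid tree with at most $N$ nodes gives a complete path.** Cut the tree by Lemma 1. Each fragment has at most two holes and is a candidate fragment. Let $H$ be the tree of fragments, weighted as above and numbered by Theorem 2. Let $\sigma_i$ be the type of the top of $F_i$, and let $I_j$ be the cell of $s_j$. The last display in the proof of Theorem 2 gives $|s_j|\le m\max_l|\beta_l|$, so these cells are allowed. We have thus defined a plan, and all prefixes satisfy (6).

It remains to show that $F_i$ fits position $i$. A node with no hole below it passes (T1), by (7) and validity. Let $z$ be any other node of $F_i$. By Lemma 1, one of the following holds.

- All holes lie below $z$ and $|\beta_i|\le|b(z)|$.
- There is exactly one hole, it lies below $z$, and $|\beta_{i'}|\le|b(z)|$.

Use (T2) in the first case and (T3) in the second. By (7) and Lemma 2, the tested interval contains $b(z)$ and has width at most $|b(z)|$. It therefore lies in $[0,\infty)$ if $b(z)\ge0$, and in $(-\infty,0]$ if $b(z)\le0$. Since $b(z)\in\Lambda_{\tau(z)}$, the test succeeds. So the fragments form a complete path whose length is the cost of the tree.

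**Time and space.** For each $m=O(\sqrt N)$ there are at most $(m+1)^{2m}$ trees $H$ and at most $M^m$ type assignments. Each of the $m$ cells has $O(m^2\Delta^3)$ choices. Hence there are $\Delta^{O(\sqrt N)}$ plans.

In prefix notation, a candidate fragment is a word of length at most $2t+1$ over the rules and one hole symbol. So there are $\Delta^{O(\sqrt N)}$ candidate fragments, and each is tested in polynomial time.

Each network has at most $(m+1)2^n\Delta^p$ states and is processed layer by layer. Plans and arcs are generated one at a time, and each state stores only its distance and incoming fragment. The stated bounds follow. □

*Proof of Theorem 4.* Reduce the instance so that (1) holds. Apply Theorem 3 to the model of Section 2 with $p=1$ and $N=5n$, so that $\Delta=O(n^3)$. By Property 1 and Theorem 1, some valid tree with at most $N$ nodes costs no more than an optimal solution. The returned tree is valid and no more expensive. By Theorem 1, it converts into an optimal solution. The time is $O^*(2^nn^{O(\sqrt n)})$ and the space is $O^*(2^n)$. □

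*Proof of Theorem 5.* Enumerate the at most $(K+1)^p$ vectors $\mathbf k\in\mathbb N_0^p$ with $k_h\le K_h$ and $\|\mathbf k\|_1\le K$. For each one, charge the fixed costs of these vehicles and the opening costs of their depots.

We replace the depot capacities by additional customers. For each depot $d$, let

$$E_d=\sum_{h\text{ based at }d}k_hQ_h-W_d.$$

If $E_d>0$, add a dummy customer of $d$ with demand $E_d$. There are at most $p$ dummies. For each class, place all dummies at its home depot, and add a penalty $\Gamma$ to every arc entering a dummy of another depot. Choose $\Gamma$ larger than the travel cost of any $K$ original routes. The triangle inequality is preserved. The auxiliary instance has fleet limits $\mathbf k$, no depot capacities and $n'\le n+p$ customers.

Consider an original solution that uses exactly $\mathbf k$ vehicles. The vehicles of depot $d$ have at least $E_d$ units of unused capacity. They can serve the dummy of $d$ at no cost just before returning. This gives an auxiliary solution with the same travel cost.

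Conversely, in an auxiliary solution of cost below $\Gamma$, each dummy is served only by vehicles of its own depot. The vehicles of $d$ then deliver at most $W_d$ units to original customers. If $E_d\le0$, this holds automatically. Skipping the dummies gives a feasible original solution with no larger travel cost, and its fixed and opening costs are at most those charged. It therefore suffices to solve all auxiliary instances and discard solutions of cost at least $\Gamma$.

To model an auxiliary instance, give the $P$-types and rules (c)–(g) a class index $h$. These rules use the costs and the home depot of class $h$, and (f) and (g) use one vehicle of that class. Keep only $j=0$ in rule (a).

Property 1 applies. So does the proof of Theorem 1, with $Q_h$ in place of $Q$ for a route of class $h$ and with single-customer routes represented by (c) and (g). There are now at most $K$ $R$-nodes, so $N=2n'+3K$ suffices. Since $\Delta$ is polynomial in $n+K+p$ and $2^{n'}\le2^{n+p}$, Theorem 3 gives the bound. □

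*Proof of Theorem 6.* Let vehicle $h\in\{1,\dots,K\}$ have capacity $Q_h$, costs $c^h$, start node $o_h$ and end node $d_h$. We use a tree model with $p=1$ and $\mathbf Q=\mathbf K=0$, in which all usages are zero. Type $P_{h,v}$ has threshold $Q_h$ and half-line $(-\infty,0]$. Types $Z_0,\dots,Z_K$ and the goal $Z$ have threshold zero and half-line $[0,\infty)$, so they impose no restriction. The rules are:

- $P_{h,v}\leftarrow()$, which introduces $v$ at cost $c^h_{o_hv}$;
- $P_{h,w}\leftarrow(P_{h,v})$ for $w\ne v$, which introduces $w$ at cost $c^h_{vw}$;
- $Z_h\leftarrow(Z_g,P_{h,v})$ for $0\le g<h$, at cost $c^h_{vd_h}$;
- $Z_0\leftarrow()$ and $Z\leftarrow(Z_h)$, at cost zero.

A valid tree lists routes with strictly increasing vehicle indices whose customer sets partition $C$. Condition (3) says that each route respects the capacity of its vehicle. Valid trees thus correspond to feasible solutions of the same cost, and they have at most $2n+2$ nodes. Since $\Delta$ is polynomial in $n+K$, Theorem 3 gives the bound. □
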